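\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}
\usepackage{enumitem}
\usepackage{hyperref}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Dd}{\mathcal{D}}
\newcommand{\Ee}{\mathcal{E}}
\newcommand{\Nn}{\mathcal{N}}
\newcommand{\grad}{\nabla}
\newcommand{\eps}{\varepsilon}
\newcommand{\tmix}{t_{\mathrm{mix}}}
\newcommand{\trel}{t_{\mathrm{rel}}}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{Tr}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\clip}{clip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
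\newtheorem{lemma}[theorem]{Lemma}
\newtheorem*{assumption*}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\setlist[enumerate]{label=(\alph*)}
\title{Optimal Shaping of Random Walk Metropolis and Sharp Speed Limits\\ for Convex Measures and Gaussian Covariance Mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This work finds the best proposal shape for Random Walk Metropolis (RWM), and the speed it achieves, up to constant factors for two classes of dependent targets on $\RR^k$. The first class consists of the densities $V^{-(k+\nu)}$ with $V$ convex and $\nu>2$. It contains all log-concave densities and many heavy-tailed ones. Here speed means mixing time from a warm start at fixed accuracy, and the constants depend only on $\min(\nu,3)$. For targets with Lipschitz score we solve the shaping problem for the block-IID diffusion limit of \citet{negrea}, with explicit formulas in the covariance, the Fisher information and the variance of the log-density. It follows that the two speed limits of that paper have a converse in this class, and that shaping by the target covariance can lose a factor of order $k$. We also determine the best mixing time of the RWM chain itself over all Gaussian proposals, with no smoothness assumption. The second class consists of centred Gaussian mixtures whose random covariance has a log-concave law and eigenvalues in $[1,\kappa]$. Up to constants depending on $\kappa$, the best relaxation time over all symmetric increments is the largest variance of a quadratic form of operator norm one. The proofs use the recently proved Kannan--Lov\'asz--Simonovits inequality.
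\end{abstract}

\section{Introduction}

\subsection{The optimal shaping problem \& speed limits}
Random Walk Metropolis (RWM) samples a target density $\pi$ on $\RR^k$ by proposing random increments and accepting or rejecting them. With Gaussian increments, the user must choose a covariance matrix. Its overall size, the scaling, has been studied extensively. Its shape is usually taken to be the covariance $\Gamma$ of the target, a choice whose support comes mostly from Gaussian and product targets.

\citet{negrea} made the choice of shape a precise problem. When the target consists of many independent copies of $\pi$, each block of the chain converges to a Langevin diffusion whose anisotropy is the proposal shape. One can then ask which shape gives the fastest diffusion. That paper treats Gaussian and rotated product targets, and shows in general that $\Gamma$ is best for the short-run autocorrelations of linear functions. It also proves two ``speed limits''. Write $\Sigma$ for the Fisher information matrix and $v=\Var(\log\pi(X))$ for the varentropy. For every shape, the spectral gap of the diffusion is at most
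\[
\frac{k}{\Gamma:\Sigma}\qquad\text{and at most}\qquad \frac{k}{v}.
\]
Two questions remain. Which shape is best for a dependent target? And if both $\Gamma:\Sigma$ and $v$ are $O(k)$, can RWM be tuned to run as fast as it does on a standard Gaussian?

For log-concave targets, the Kannan--Lov\'asz--Simonovits (KLS) inequality now answers both questions for the diffusion: linear functions are the slowest up to a constant, so $\Gamma$ is optimal up to a constant. But log-concavity forces $v\le k$, so the second limit is never active there. We work in Borell's larger class of convex measures, where $v$ can be of order $k^2$, and there the answer changes. Let $\varsigma$ be the sum of the square roots of the eigenvalues of $\Gamma\Sigma$, and let $\#$ denote the matrix geometric mean. Up to constants, the best shape and $k$ times the best mixing time of the diffusion are
\begin{equation}\label{eq:main}
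\Lambda_\star=\Gamma+\frac{v\,\varsigma}{k^2}\,\bigl(\Gamma\#\Sigma^{-1}\bigr),
\qquad
\tau_\star=\Gamma:\Sigma+v\Bigl(\frac{\varsigma}{k}\Bigr)^2 .
\end{equation}

Our first four contributions concern densities $V^{-(k+\nu)}$ with $V$ convex and $\nu>2$, and mixing times from a warm start at fixed accuracy. (i) When the score is Lipschitz, we find the order of the mixing time of the diffusion for every shape, which gives \eqref{eq:main}. (ii) We find the order of the best mixing time of the RWM chain itself over all Gaussian proposals, in every dimension and with no smoothness assumption. (iii) We deduce a converse to the two speed limits. (iv) We show that the shape $\Gamma$ can lose a factor of order $k$ for the diffusion, and that for the chain it loses a factor of order at least $k^{1/3}$ on a $t$ distribution with sign constraints.

Finally, (v) we solve the problem over all symmetric increments, in terms of the spectral gap, for centred Gaussian mixtures whose covariance is log-concave and well conditioned. This class shows that the converse in (iii) fails for general targets. We do not optimise constants, and we make no claim about optimal acceptance rates.

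\subsection{Outline of this work}
Subsection \ref{sub:prev} reviews related work, and Subsection \ref{sub:not} gives the notation and the main assumption. Section \ref{sec:main} contains the results. Subsection \ref{sub:bottle} states the two estimates on which the convex case rests. Subsections \ref{sub:I}, \ref{sub:II} and \ref{sub:III} solve the shaping problem for the diffusion, for the chain and for Gaussian mixtures. Subsection \ref{sub:hd} draws the consequences as $k\to\infty$. The longer proofs are in Section \ref{sec:proofs}. Section \ref{sec:convex} proves the properties of convex measures that we need, and Appendix \ref{app} contains three auxiliary lemmas.

\subsection{Previous work}\label{sub:prev}
Diffusion limits for RWM go back to \citet{rgg}. \citet{rr} consider products with unequal scales and recommend matching the proposal to the target covariance. The Adaptive Metropolis algorithm of \citet{hst} learns that matrix. The formulation used here is that of \citet{negrea}. A lower bound on Metropolis autocorrelation times in terms of the variance of the energy appears earlier in \citet{cps}.

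Other shapes have been proposed for gradient-based samplers. \citet{titsias} derives $\Sigma^{-1}$ from a jump-distance criterion, and \citet{scc} derive $\Gamma\#\Sigma^{-1}$ by minimising a Fisher divergence. \citet{hl} study how linear preconditioning changes condition numbers. These works do not optimise a mixing time over all shapes.

\citet{alpw} give explicit spectral gaps for RWM on smooth, strongly log-concave targets, and \citet{alpw2} treat heavy tails through weak Poincar\'e inequalities. \citet{kamatani} obtains the rate $k^2$ for spherically symmetric scale mixtures of normals. \citet{cdv} prove isoperimetric and sampling bounds for $s$-concave densities. To our knowledge, no earlier result gives matching upper and lower bounds for each target in the class studied here.

Convex measures were introduced by \citet{borell}. The isoperimetric and weighted Poincar\'e inequalities of \citet{bobkov} and \citet{bl09} for general convex measures have constants governed by a typical value of $|X|$. In our notation this corresponds to $\tr\Gamma$. Theorem \ref{thm:bottle} replaces $\tr\Gamma$ by $\lmax(\Gamma)+vk^{-2}\tr\Gamma$, which is the right order for every measure, although we do not seek the sharp behaviour on small sets. The bound $v\le k$ for log-concave densities can be found in \citet{fmw}.

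Several of our tools are borrowed. Passing to the perspective of a convex function is a standard device, used for example in \citet{fmw}. Transferring a Poincar\'e inequality to a Metropolis chain through a smoothing kernel is the method of \citet{ap}. We use a kernel based on ranks, which needs no smoothness. The accompanying quantile construction is in the spirit of the restriction to points of large local conductance in \citet{kls97}.

\subsection{Notation and Definitions}\label{sub:not}
Throughout, $X\sim\pi$, $\Gamma=\Var(X)$ and $v=\Var(\log\pi(X))$. When $\pi$ is weakly differentiable, we put $\Sigma=\EE[\grad\log\pi(X)\grad\log\pi(X)']$. We write $A:B=\tr(A'B)$ and
\[
\varsigma=\tr\bigl[(\Gamma^{1/2}\Sigma\Gamma^{1/2})^{1/2}\bigr],\qquad
\Gamma\#\Sigma^{-1}=\Gamma^{1/2}(\Gamma^{1/2}\Sigma\Gamma^{1/2})^{-1/2}\Gamma^{1/2}.
\]
A \emph{shape} is a positive definite matrix $\Lambda$. The vector $\xi$ is standard normal, $\osc f=\sup f-\inf f$, and $\clip(t)=\min(1,\max(0,t))$.

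For a symmetric random increment $Z$, the RWM kernel $P_Z$ has Dirichlet form
\[
\Ee_Z(f)=\frac12\,\EE\int\bigl(f(x+Z)-f(x)\bigr)^2\,\bigl(\pi(x)\wedge\pi(x+Z)\bigr)\,dx .
\]
We write $P_\Lambda$ and $\Ee_\Lambda$ when $Z\sim\Nn(0,\Lambda)$. When $\grad\log\pi$ is Lipschitz, each block of optimally scaled RWM on $\pi^{\otimes d}$ converges as $d\to\infty$ to the diffusion with generator
\[
G^\Lambda f=\frac{k}{\Lambda:\Sigma}\bigl(\Lambda:\grad^2f+[\grad\log\pi]'\Lambda\grad f\bigr),
\]
where one unit of time is a universal multiple of $kd$ iterations \citep{negrea}. Its Dirichlet form is $\frac{k}{\Lambda:\Sigma}\Dd_\Lambda$, where $\Dd_\Lambda(f)=\EE[\grad f(X)'\Lambda\grad f(X)]$.

The relaxation time $\trel$ is the supremum of $\Var_\pi(f)/\Ee(f)$. It can be infinite for heavy-tailed targets, so for these we use the warm-start mixing time
\[
\tmix=\inf\bigl\{t:\ \norm{\mu P^t-\pi}_{\TV}\le 1/8\ \text{ for every probability measure }\mu\le4\pi\bigr\},
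\]
in discrete or continuous time. Here $\norm{\cdot}_{\TV}$ is half the $L^1$ distance.

\begin{assumption*}[\textbf{A1}]
$\pi=V^{-(k+\nu)}$ for some convex $V:\RR^k\to(0,\infty]$ and some $\nu>2$.
\end{assumption*}
Every log-concave density satisfies (A1) for every $\nu$. So does the multivariate $t$ density with $\nu$ degrees of freedom for that $\nu$, even after restriction to a convex set. Another example is the flat-prior posterior of the coefficients in least squares or quantile regression with $n>k+2$ observations, after an unknown noise scale $\sigma$ with prior $d\sigma/\sigma$ is integrated out. When proper, it has the form $V^{-n}$.

If (A1) holds for $\nu$, then it holds for every smaller value. We therefore assume from now on that $2<\nu\le3$, and set
\[
a=1+\nu/2\in(2,\nu),\qquad q=4\nu/(\nu-2),\qquad\text{so that }\nu(1-2/q)=a.
\]
Under (A1), the constants $c,C$ and those implicit in $\lesssim$ and $\asymp$ depend only on this reduced $\nu$. In particular, they are universal for all targets that satisfy (A1) with some $\nu\ge3$. For matrices, $\asymp$ refers to the positive semidefinite order.

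Two functions of the shape govern the results:
\[
R(\Lambda)=\lmax(\Gamma\Lambda^{-1})+\frac{v}{k^2}\tr(\Gamma\Lambda^{-1}),
\qquad
p(\Lambda)=\EE\norm{\Lambda^{1/2}\xi}_\pi ,
\]
where $\norm{z}_\pi=\sup_{t>0}t^{-1}\norm{\pi(\cdot+tz)-\pi}_{L^1}$. The first measures how far the chain must travel, and the second measures how often it rejects. If $\pi$ is weakly differentiable, then $\norm z_\pi=\EE|z'\grad\log\pi(X)|$, so $p(\Lambda)^2\le\Lambda:\Sigma$. Both functions, and all mixing times, are unchanged when an invertible affine map is applied to the target and the proposal together.

\begin{proposition}[Summary of consequences of (A1)]\label{prop:summary}
Under (A1), $\Gamma$ and $v$ are finite and the following hold.
\begin{enumerate}
\item $\norm{\cdot}_\pi$ is a norm, $\norm z_\pi\ge\frac14|\Gamma^{-1/2}z|$, and
\[
\alpha(z):=\int\pi(x)\wedge\pi(x+z)\,dx\le\Bigl(1+\frac{\norm z_\pi}{2\nu}\Bigr)^{-\nu}.
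\]
\item After a translation, $X=Y/T$, where $(Y,T)$ has a log-concave density on $\RR^k\times(0,\infty)$, $\EE Y=0$, $\EE T=1$, and $\PP(T\le t)\le Ct^\nu$ for all $t>0$.
\item $\Var(Y)\asymp\Gamma$ and $(k+v)/k^2\asymp\Var(T)\le C$. In particular $v\lesssim k^2$.
\end{enumerate}
\end{proposition}
This is proved in Section \ref{sec:convex}. We use the following standard facts about log-concave laws \citep[Section 5]{lv}.
\begin{enumerate}[label=(L\arabic*)]
\item A real log-concave $W$ satisfies $\norm W_{L^r}\le C_r\norm W_{L^1}$ for all $r\ge1$.
\item If also $\EE W=0$ and $\Var W=1$, then its density is at most $1$ and $\PP(\pm W\ge0)\ge1/e$. Hence $\PP(\pm W\ge1/20)\ge0.31$.
\item A log-concave density on $\RR^m$ with covariance $K$ is at most $C_m(\det K)^{-1/2}$.
\end{enumerate}
Our main external input is the affine-invariant form of the KLS inequality.

\begin{theorem}[{\citealp[Theorem 1.1]{bkl}; see also \citealp{bk}}]\label{thm:kls}
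There is a universal $C_{\mathrm{KLS}}$ such that every log-concave random vector $W$, in any dimension, and every locally Lipschitz $F\in L^2$ satisfy
\[
\Var F(W)\le C_{\mathrm{KLS}}\,\EE[\grad F(W)'\Var(W)\grad F(W)].
\]
\end{theorem}
These two sources are recent preprints. If the published logarithmic bound of \citet{klartag} is used instead, our estimates hold up to powers of $\log(k+1)$.

\section{Main Results}\label{sec:main}

\subsection{Bottlenecks of Convex Measures}\label{sub:bottle}
The first theorem says that $R(\Lambda)$ is the Poincar\'e constant of the bulk of $\pi$. The function in part (b) has level sets that are hyperplanes or ellipsoids, one type for each term of $R$.

\begin{theorem}[Sharp weak Poincar\'e inequality]\label{thm:bottle}
Assume (A1), and let $\Lambda$ be a shape.
\begin{enumerate}
\item For every bounded Lipschitz $f$ and every $\eps\in(0,1)$,
\[
\Var_\pi(f)\le C\eps^{-3}R(\Lambda)\,\Dd_\Lambda(f)+\eps(\osc f)^2 .
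\]
\item There is a Lipschitz $f:\RR^k\to[0,1]$ with $\pi(f=0)\ge\frac14$, $\pi(f=1)\ge\frac14$ and $\grad f'\Lambda\grad f\le C/R(\Lambda)$ almost everywhere. Moreover, there is a matrix $M\succeq0$ with
\[
\Lambda:M\le C/R(\Lambda)\qquad\text{and}\qquad\norm{z'\grad f}_{L^q(\pi)}^2\le z'Mz\quad\text{for all }z .
\]
\end{enumerate}
\end{theorem}

The second theorem carries both halves over to the Metropolis chain.

\begin{theorem}[Transfer to RWM]\label{thm:transfer}
Assume (A1).
\begin{enumerate}
\item If $0<\eps\le1/8$ and $p(\Lambda)\le\eps^2$, then every bounded measurable $f$ satisfies
\[
\Var_\pi(f)\le C\eps^{-5}\bigl(1+R(\Lambda)\bigr)\,\Ee_\Lambda(f)+5\eps(\osc f)^2 .
\]
\item For any symmetric increment $Z$, put $\bar\Lambda_Z=\EE[ZZ'(1+\norm Z_\pi)^{-a}]$. Then $\tmix(P_Z)\ge cR(\Lambda)$ for every shape $\Lambda\succeq\bar\Lambda_Z$.
\end{enumerate}
\end{theorem}

Both theorems are proved in Section \ref{sec:proofs}. They reduce optimal shaping to the following calculation.

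\begin{lemma}[Optimising over shapes]\label{lem:opt}
Assume (A1). Let $w(\Lambda)=p(\Lambda)^2$, or let $w(\Lambda)=\Lambda:\Sigma$ if $\Sigma$ exists and is finite. Let $\Lambda_0$ minimise $w$ subject to $\tr(\Gamma\Lambda_0^{-1})=1$, and put
\[
\Lambda_w=\Gamma+\frac v{k^2}\Lambda_0,\qquad \tau_w=w(\Gamma)+\frac v{k^2}w(\Lambda_0).
\]
Then $w(\Lambda)R(\Lambda)\ge\tau_w$ for every shape, and $w(\Lambda_w)R(\Lambda_w)\le4\tau_w$. Furthermore,
\begin{equation}\label{eq:sandwich}
k+w(\Gamma)+v\ \lesssim\ \tau_w\ \le\ w(\Gamma)\,(1+v/k).
\end{equation}
For $w(\Lambda)=\Lambda:\Sigma$, the pair $(\Lambda_w,\tau_w)$ equals $(\Lambda_\star,\tau_\star)$ from \eqref{eq:main}.
\end{lemma}
\begin{proof}
Adding independent Gaussian vectors shows that $p$ is nondecreasing and subadditive on positive semidefinite matrices. So in both cases $w$ is continuous, nondecreasing and homogeneous of degree one, with $w(A+B)\le2w(A)+2w(B)$. By Proposition \ref{prop:summary}(a),
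\begin{equation}\label{eq:coercive}
w(\Lambda)\ge p(\Lambda)^2\ge c\tr(\Gamma^{-1}\Lambda).
\end{equation}
The constraint forces $\Lambda_0\succeq\Gamma$, so a minimiser exists.

Since $\Gamma\preceq\lmax(\Gamma\Lambda^{-1})\Lambda$, we have $w(\Lambda)\lmax(\Gamma\Lambda^{-1})\ge w(\Gamma)$. By homogeneity, $w(\Lambda)\tr(\Gamma\Lambda^{-1})\ge w(\Lambda_0)$. This proves the lower bound. The matrix $\Lambda_w$ dominates both of its summands, so $R(\Lambda_w)\le2$, while $w(\Lambda_w)\le2\tau_w$.

By \eqref{eq:coercive} and Cauchy--Schwarz, $w(\Gamma)\ge ck$ and $w(\Lambda_0)\ge ck^2$. Since $k\Gamma$ satisfies the constraint, $w(\Lambda_0)\le kw(\Gamma)$. This gives \eqref{eq:sandwich}. For the last claim, take $\Gamma=I$. Then $(\Lambda:\Sigma)\tr\Lambda^{-1}\ge(\tr\Sigma^{1/2})^2=\varsigma^2$ by Cauchy--Schwarz, with equality at $\Lambda_0=\varsigma\,\Sigma^{-1/2}$.
\end{proof}

\subsection{Optimal Shaping I: The Diffusion Limit}\label{sub:I}

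\begin{theorem}[Optimal shaping of the block-IID limit]\label{thm:diffusion}
Assume (A1) and that $\grad\log\pi$ is Lipschitz. For every shape $\Lambda$,
\[
\tmix(G^\Lambda)\asymp\frac{\Lambda:\Sigma}{k}\Bigl(\lmax(\Gamma\Lambda^{-1})+\frac v{k^2}\tr(\Gamma\Lambda^{-1})\Bigr).
\]
Consequently $\inf_\Lambda\tmix(G^\Lambda)\asymp\tmix(G^{\Lambda_\star})\asymp\tau_\star/k$. The constants do not depend on the Lipschitz constant.
\end{theorem}
\begin{proof}
By approximation, Theorem \ref{thm:bottle}(a) extends to bounded functions in the domain of the Dirichlet form. The upper bound follows from this with $\eps=2^{-9}$ and Lemma \ref{lem:mix}(b). The lower bound follows from Theorem \ref{thm:bottle}(b) and Lemma \ref{lem:mix}(a). Now apply Lemma \ref{lem:opt}.
\end{proof}

The two terms of $\Lambda_\star$ have different jobs. The term $\Gamma$ moves every linear function at the same rate. The geometric mean moves the overall scale of the sample. That scale is shared by all directions, so it pays to take shorter steps in the directions that cause most rejections.

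\subsection{Optimal Shaping II: RWM in Finite Dimensions}\label{sub:II}
We now run the chain on $\pi$ itself. Write $(\Lambda_{\mathrm{RWM}},\tau_{\mathrm{RWM}})$ for the pair in Lemma \ref{lem:opt} with $w=p^2$, so that
\[
\tau_{\mathrm{RWM}}=p(\Gamma)^2+\frac v{k^2}\,\min_{\Lambda}\ p(\Lambda)^2\tr(\Gamma\Lambda^{-1}).
\]
This is finite even when $\pi$ has hard constraints and no finite Fisher information.

\begin{theorem}[Optimal shaping of RWM]\label{thm:rwm}
Assume (A1).
\begin{enumerate}
\item For every shape $\Lambda$,
\[
\frac{R(\Lambda)}{\EE\norm{\Lambda^{1/2}\xi}_\pi^{-2}}\ \lesssim\ \inf_{l>0}\tmix(P_{l^2\Lambda})\ \lesssim\ p(\Lambda)^2R(\Lambda).
\]
The upper bound holds at $l=c_0/p(\Lambda)$, where $c_0>0$ is universal.
\item Over all Gaussian proposals,
\[
\inf_\Lambda\tmix(P_\Lambda)\asymp\tau_{\mathrm{RWM}},
\]
and this order is attained by a multiple of $\Lambda_{\mathrm{RWM}}$.
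\item Suppose that $\pi$ is weakly differentiable with finite $\Sigma$. Then a multiple of $\Lambda_\star$ gives mixing time at most $C\tau_\star$. If also
\begin{equation}\label{eq:reg}
(z'\Sigma z)^{1/2}\le K\,\EE|z'\grad\log\pi(X)|\qquad\text{for all }z,
\end{equation}
then every symmetric increment $Z$, Gaussian or not, has $\tmix(P_Z)\ge c\,\tau_\star/K^2$.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Take $\eps=2^{-9}/5$ and $c_0=\eps^2$. Gaussian RWM kernels are positive operators \citep[Lemma 3.1]{baxendale}. So Theorem \ref{thm:transfer}(a) and Lemma \ref{lem:mix}(b) give $\tmix\lesssim1+p(\Lambda)^2R(\Lambda)$. The product is at least $ck$ by Lemma \ref{lem:opt}, so it absorbs the $1$.

For the lower bound, let $Z=l\Lambda^{1/2}\xi$ and $M_s=\EE[ZZ';\norm Z_\pi\le s]$. Lemma \ref{lem:trunc} gives $M_s\preceq\PP(\norm Z_\pi\le s)\,l^2\Lambda$. Integrating against $a(1+s)^{-a-1}ds$,
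\[
\bar\Lambda_Z\preceq\EE[(1+\norm Z_\pi)^{-a}]\,l^2\Lambda\preceq\EE\bigl[\norm{\Lambda^{1/2}\xi}_\pi^{-2}\bigr]\,\Lambda .
\]
Apply Theorem \ref{thm:transfer}(b). If the expectation is infinite, there is nothing to prove.

(b) The upper bound follows from (a) and Lemma \ref{lem:opt}. For the lower bound, let $Z$ be Gaussian with any shape and scale. Since $(1+u)^{-a}\le\sum_{j\ge0}2^{-a(j-1)}\mathbf 1\{u\le2^j\}$, we have $\bar\Lambda_Z\preceq\sum_j2^{-a(j-1)}M_{2^j}$. Lemma \ref{lem:trunc} gives $p(M_s)\le Cs$. As $p$ is subadditive and $a>2$,
\[
p(\bar\Lambda_Z)\le C\sum_{j\ge0}2^{j(1-a/2)}\le C .
\]
Theorem \ref{thm:transfer}(b) and Lemma \ref{lem:opt} now give $\tmix(P_Z)\gtrsim R(\bar\Lambda_Z)\gtrsim p(\bar\Lambda_Z)^2R(\bar\Lambda_Z)\ge\tau_{\mathrm{RWM}}$.

(c) The first claim follows from (a), the inequality $p(\Lambda)^2\le\Lambda:\Sigma$ and Lemma \ref{lem:opt}. Under \eqref{eq:reg}, every increment has $\bar\Lambda_Z:\Sigma\le K^2$. For $\Lambda=\bar\Lambda_Z+\eta I$ we get $\tmix(P_Z)\gtrsim R(\Lambda)\ge\tau_\star/(\Lambda:\Sigma)$. Let $\eta\downarrow0$.
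\end{proof}

\begin{remark}
By H\"older's inequality, \eqref{eq:reg} holds if every projection of the score has kurtosis at most $K^2$. For log-concave targets $v\le k$, so part (b) and \eqref{eq:sandwich} show that $\Gamma$ is optimal among Gaussian proposals up to a universal factor.
\end{remark}

\subsection{Optimal Shaping III: Gaussian Covariance Mixtures}\label{sub:III}
A convex measure has one hidden scale, namely $T$. Hierarchical models may have many, acting on overlapping subspaces. The next assumption allows any number of them.

\begin{assumption*}[\textbf{A2}]
$X\mid\Omega\sim\Nn(0,\Omega)$, where the random symmetric matrix $\Omega$ has a log-concave law, possibly supported on an affine subspace, and $I\preceq\Omega\preceq\kappa I$.
\end{assumption*}
Under (A2) we do not assume (A1), and constants depend only on $\kappa$. Put
\[
\tau_{\mathrm Q}=\sup\bigl\{\Var(X'HX):\ H=H',\ \norm H_{\mathrm{op}}\le1\bigr\}.
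\]

\begin{theorem}[A single quadratic form sets the optimal speed]\label{thm:mixture}
Assume (A2).
\begin{enumerate}
\item Over all symmetric increments, $\inf_Z\trel(P_Z)\asymp\tau_{\mathrm Q}$. This order is attained by $\Nn(0,\Lambda/\tr\Lambda)$, where $\Lambda$ has the least trace subject to
\begin{equation}\label{eq:sdp}
\Lambda\succeq I\qquad\text{and}\qquad\Var(H:\Omega)\le\tr(H\Lambda H)\quad\text{for all symmetric }H .
\end{equation}
\item Suppose that $\Omega=A_0+\sum_j\theta_jA_j$, where $A_j\succeq0$ and $\Cov(\theta_i,\theta_j)\ge0$ for all $i,j\ge1$. Then $\tau_{\mathrm Q}\asymp\Var(|X|^2)$, and the optimal order is attained by the fourth-moment shape
\[
\Lambda=\Cov(XX',|X|^2).
\]
\item The covariance shape satisfies $\trel(P_{\Gamma/\tr\Gamma})\lesssim\sqrt k\,\tau_{\mathrm Q}$.
\end{enumerate}
\end{theorem}
The proof is in Subsection \ref{sub:pfmix}. Condition \eqref{eq:sdp} says that one shape handles all quadratic forms at once, whereas $\tau_{\mathrm Q}$ looks at them one at a time. The noncommutative Grothendieck inequality closes the gap between the two.

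\subsection{High Dimensional Dependence Asymptotics}\label{sub:hd}
We now let the dimension of the dependent block grow. For a standard Gaussian target, the diffusion mixes in bounded time and RWM mixes in order $k$ iterations.

\begin{corollary}[Converse to the speed limits]\label{cor:converse}
Let densities $\pi_k$ on $\RR^k$ satisfy (A1) with a common $\nu$.
\begin{enumerate}
\item If each $\grad\log\pi_k$ is Lipschitz, then $\inf_\Lambda\tmix(G^\Lambda)=O(1)$ if and only if $\Gamma:\Sigma=O(k)$ and $v=O(k)$.
\item $\inf_\Lambda\tmix(P_\Lambda)=O(k)$ if and only if $p(\Gamma)^2=O(k)$ and $v=O(k)$.
\end{enumerate}
In both settings, the optimally scaled shape $\Gamma$ loses a factor of at most $C(1+v/k)\lesssim k$.
\end{corollary}
\begin{proof}
Combine Theorems \ref{thm:diffusion} and \ref{thm:rwm} with \eqref{eq:sandwich} and $R(\Gamma)=1+v/k$.
\end{proof}

The next examples show that the losses are real, and that the converse needs an assumption such as (A1).

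\begin{proposition}[Separations]\label{prop:examples}
The following hold for all large $k$, taken even in (d).
\begin{enumerate}
\item There is a target with Lipschitz score, satisfying (A1) with $\nu=3$, for which both $\tmix(G^\Gamma)$ and $\tmix(G^{\Sigma^{-1}})$ exceed the optimum by a factor of order $k$.
\item Let $\pi(x)\propto(1+|x|^2)^{-(k+3)/2}\,\mathbf 1\{x_1,\dots,x_m\ge0\}$ with $m=\lceil k^{2/3}\rceil$. Then $\inf_\Lambda\tmix(P_\Lambda)\asymp k^2$, but $\inf_l\tmix(P_{l^2\Gamma})\gtrsim k^{7/3}$.
\item There is a target satisfying (A2) with $\kappa=2$ for which $\inf_Z\trel(P_Z)\asymp k$, but $\inf_l\trel(P_{l^2\Gamma})\asymp k^{3/2}$.
\item There is a target satisfying (A2) with $\kappa=3$ for which $\Gamma:\Sigma=O(k)$ and $v=O(k)$, but every symmetric increment has $\tmix(P_Z)\gtrsim k^{3/2}$.
\end{enumerate}
\end{proposition}
\begin{proof}
(a) Take $\pi(x)\propto(1+|x|^2+\beta\min(x_1,0)^2)^{-(k+3)/2}$ with $\beta>0$. The square root of the bracket is convex, and the score is Lipschitz. We have $X=W/\rho$, where $\rho^2\sim\chi^2_3$, $W_2,\dots,W_k$ are standard normal, $W_1$ is split normal, and all of these are independent. The reciprocal of the bracket at $X$ has the $\mathrm{Beta}(3/2,k/2)$ law, whose logarithm has variance of order one. So $v\asymp k^2$.

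By symmetry, $\Gamma$ and $\Sigma$ are diagonal, and $\Gamma\asymp I$ uniformly in $\beta$. Convexity of Fisher information gives $\Sigma_{ii}\le\EE\rho^2=3$ for $i\ge2$. Rescaling $x_1$ on $\{x_1<0\}$ shows that $\Sigma_{11}$ is proportional to $\sqrt{1+\beta}$. Choose $\beta$ so that $\Sigma_{11}\ge k^2$. Theorem \ref{thm:diffusion} then gives order $\Sigma_{11}/k$ for the optimum, and order $\Sigma_{11}$ for both $\Gamma$ and $\Sigma^{-1}$.

(b) Again $X=W/\rho$ and $v\asymp k^2$, now with $W_1,\dots,W_m$ half-normal. Since $\EE\rho^{-2}=1$, we have $\Gamma\succeq cI$ and $\Gamma_{ii}\le1$. Also
\[
c\sum_{i\le m}|z_i|\ \le\ \norm z_\pi\ \le\ C\Bigl(|z|+\sum_{i\le m}|z_i|\Bigr).
\]
The lower bound counts the mass that a small shift carries across the $m$ faces. The upper bound follows by conditioning on $\rho$.

For $\Lambda=\diag(k^{-1/3}I_m,I_{k-m})$ we get $p(\Lambda)^2\lesssim k$ and $R(\Lambda)\lesssim\tr(\Gamma\Lambda^{-1})\lesssim k$. Together with \eqref{eq:sandwich}, this shows that the optimum has order $k^2$. For the covariance shape, Anderson's inequality and the AM--GM inequality give
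\[
\EE\norm{\Gamma^{1/2}\xi}_\pi^{-2}\lesssim\EE\Bigl(\sum_{i\le m}|\xi_i|\Bigr)^{-2}\le m^{-2}\bigl(\EE|\xi_1|^{-2/m}\bigr)^m\lesssim m^{-2}.
\]
Since $R(\Gamma)\asymp k$, Theorem \ref{thm:rwm}(a) gives a lower bound of order $m^2k$.

(c) Let $H$ project onto the first $m=\lceil\sqrt k\rceil$ coordinates, and let $\Omega=I+\theta H$ with $\theta$ uniform on $[0,1]$. By \eqref{eq:varquad} below, $\tau_{\mathrm Q}\asymp k$ and $\Var(X'HX)\ge m^2/12$. By \eqref{eq:quadform} below, $\Ee_{l^2\Gamma}(x'Hx)\lesssim m/k$ for all $l$. So $\trel(P_{l^2\Gamma})\gtrsim mk$, and Theorem \ref{thm:mixture} gives the remaining bounds.

(d) Let $H=\diag(I_{k/2},-I_{k/2})$ and $\Omega=2I+\theta H$, with $\theta$ uniform on $[-b,b]$ and $b=k^{-1/4}$. Then $\Gamma=2I$ and $\Sigma\preceq\EE\Omega^{-1}\preceq I$.

Let $\varphi_\theta$ be the conditional density of $X$. Then
\[
\Var(\log\varphi_\theta(X))=\frac k2+\frac{k^2}{16}\Var\bigl(\log(4-\theta^2)\bigr)=O(k).
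\]
Put $\iota=\log(\varphi_\theta(X)/\pi(X))$. Since $\EE e^{-\iota}=1$, its negative part has bounded second moment. We have $|\partial_\theta\log\varphi_\theta(x)|\le k+|x|^2$. Integrating over the parameters within $1/k$ of $\theta$ therefore gives $\iota\le\log(2k)+1+|X|^2/k$. Thus $\EE\iota^2=O(\log^2k)$, and $v=O(k)$.

Given $\theta$, the variable $X'HX$ has mean $k\theta$ and variance $O(k)$. So $f(x)=\clip(4x'Hx/(kb))$ has $\pi(f=0)=1/2$ and $\pi(f=1)\to3/8$. By \eqref{eq:quadform}, $\Ee_Z(f)\lesssim(kb)^{-2}=k^{-3/2}$ for every $Z$. Apply Lemma \ref{lem:mix}(a).
\end{proof}

\section{Proofs of Theorems \ref{thm:bottle}, \ref{thm:transfer} and \ref{thm:mixture}}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm:bottle}}
Change variables so that $\Lambda=I$, and take $(Y,T)$ from Proposition \ref{prop:summary}. Put
\[
S=\Var(Y),\qquad s^2=\lmax(S),\qquad r^2=\tr S,\qquad\delta^2=\Var(T).
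\]
Since $r^2\le ks^2$, Proposition \ref{prop:summary}(c) gives
\begin{equation}\label{eq:R}
R(I)\asymp s^2+\delta^2r^2 .
\end{equation}

\emph{Part (a).} For small enough $c$, the convex set
\[
B=\{(y,t):\ t\ge c\sqrt\eps,\ |y|^2\le4r^2/\eps\}
\]
has probability at least $1-\eps/2$. The law of $(Y,T)$ conditioned on $B$ is log-concave. Its covariance is at most $2\Var(Y,T)\preceq4\diag(S,\delta^2)$.

The function $F(y,t)=f(y/t)$ has $\grad_yF=t^{-1}\grad f$ and $\partial_tF=-t^{-2}y'\grad f$. By Theorem \ref{thm:kls} and \eqref{eq:R},
\[
\Var(F\mid B)\le C\,\EE\Bigl[\Bigl(\frac{s^2}{T^2}+\frac{\delta^2|Y|^2}{T^4}\Bigr)|\grad f(X)|^2\Bigm|B\Bigr]\le C\eps^{-3}R(I)\,\Dd_I(f).
\]
Finally, $\Var_\pi(f)\le\EE(F-\EE[F\mid B])^2\le\Var(F\mid B)+\eps(\osc f)^2$.

\emph{Part (b).} Let $A\ge1$ be a large constant, to be fixed in the second case.

Suppose first that $\delta r\le As$, so that $R(I)\asymp s^2$. Let $u$ be a unit top eigenvector of $S$. By (L2), $\PP(u'X\le0)\ge1/e$, and
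\[
\PP(u'X\ge s/400)\ge\PP(u'Y\ge s/20)-\PP(T>20)\ge0.26 .
\]
So $f(x)=\clip(400\,u'x/s)$ and $M=400^2uu'/s^2$ have the required properties.

Now suppose that $\delta r>As$, so that $R(I)\asymp\delta^2r^2$. By Theorem \ref{thm:kls},
\[
\EE(|Y|-r)^2=2r(r-\EE|Y|)\le2\Var|Y|\le2C_{\mathrm{KLS}}\,s^2 .
\]
For large $A$, the event $\{||Y|-r|\le\delta r/100\}$ therefore has probability at least $0.95$. On this event, $T\ge1+\delta/20$ implies $|X|\le r$, and $T\le1-\delta/20$ implies $|X|\ge r(1+\delta/25)$. By (L2), the function
\[
f(x)=\clip\Bigl(\frac{25(|x|-r)}{\delta r}\Bigr)
\]
takes each of the values $0$ and $1$ with probability at least $0.26$. Its gradient has norm at most $25/(\delta r)$.

Since $\delta\le C$, we have $r/s\ge A/C$. For large $A$, Lemma \ref{lem:neg} gives $\norm{\,|Y|^{-1}}_{L^{2q}}\le C/r$. Using $X/|X|=Y/|Y|$, Cauchy--Schwarz and (L1),
\[
\norm{z'\grad f}_{L^q(\pi)}\le\frac{25}{\delta r}\,\norm{z'Y}_{L^{2q}}\,\norm{\,|Y|^{-1}}_{L^{2q}}\le\frac{C(z'Sz)^{1/2}}{\delta r^2}.
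\]
So we may take $M=CS/(\delta^2r^4)$, whose trace is $C/(\delta r)^2$. \qed

We will need to know that $R$ is stable under small changes of the target.

\begin{lemma}[Stability of $R$]\label{lem:stable}
If $\pi$ and $\tilde\pi$ satisfy (A1) with the same $\nu$, and $\norm{\pi-\tilde\pi}_{\TV}\le1/8$, then $R_{\tilde\pi}(\Lambda)\lesssim R_\pi(\Lambda)$.
\end{lemma}
\begin{proof}
Take $f$ from Theorem \ref{thm:bottle}(b) for $\tilde\pi$. Under $\pi$ it takes each of the values $0$ and $1$ with probability at least $1/8$, so $\Var_\pi(f)\ge1/16$. Theorem \ref{thm:bottle}(a) for $\pi$, with $\eps=1/32$, gives $1/32\le CR_\pi(\Lambda)/R_{\tilde\pi}(\Lambda)$.
\end{proof}

\subsection{A Smoothing Kernel Based on Ranks}
The next lemma averages a function over the proposals at which the density is highest. It uses only the ordering of the values of $\pi$, so it holds for any density.

\begin{lemma}[Rank smoothing]\label{lem:rank}
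Let $\pi$ be any density, let $\gamma_y=\Nn(y,D)$ for a shape $D$, and let $0<\eps<\vartheta<1$. There is a Markov kernel $Q_y$ with the following properties.
\begin{enumerate}
\item $Q_y\le\gamma_y/(\vartheta-\eps)$ and $\norm{Q_y-\gamma_y}_{\TV}\le1-\vartheta+\eps$.
\item If $\gamma_y(\pi\ge h)\ge\vartheta$ for a number $h$, then $Q_y(\pi\ge h)=1$.
\item For bounded measurable $f$, the function $F(y)=Q_yf$ is $C^1$ and
\[
\grad F(y)'D\,\grad F(y)\le\frac{25}{\eps^2(\vartheta-\eps)}\Var_{Q_y}(f).
\]
\end{enumerate}
\end{lemma}
\begin{proof}
We may take $D=I$. Let $g(y,x)=\gamma_y(\pi>\pi(x))$. This is smooth in $y$, with $|\grad_yg|\le1$. Choose a smooth $\phi:[0,1]\to[0,1]$ with $|\phi'|\le2/\eps$ that equals $1$ on $[0,\vartheta-\eps]$ and $0$ on $[\vartheta,1]$. Set
\[
Q_y(dx)=N_y^{-1}\phi(g(y,x))^2\,\gamma_y(dx),
\]
where $N_y$ is the normalising constant.

Under $x\sim\gamma_y$, the rank $g(y,x)$ is stochastically smaller than a uniform variable, because breaking ties at random increases it to a uniform one. Hence $N_y\ge\vartheta-\eps$, which gives (a). In (b), $\pi(x)<h$ implies $g(y,x)\ge\vartheta$, so the weight vanishes.

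For a unit vector $e$, differentiating under the integral gives
\[
e'\grad F(y)=N_y^{-1}\int(f(x)-F(y))\,\phi(g)\,\bigl[\phi(g)\,e'(x-y)+2\phi'(g)\,e'\grad_yg\bigr]\gamma_y(dx).
\]
The square bracket has $L^2(\gamma_y)$ norm at most $1+4/\eps\le5/\eps$. Cauchy--Schwarz gives (c).
\end{proof}

\subsection{Proof of Theorem \ref{thm:transfer}}
\emph{Part (a).} Change variables so that $\Lambda=2I$, and let $\gamma_y=\Nn(y,I)$. Writing the proposal density as a convolution of two half steps,
\begin{equation}\label{eq:half}
\Ee_\Lambda(f)=\frac12\int\!\!\iint(f(x)-f(\tilde x))^2\,\bigl(\pi(x)\wedge\pi(\tilde x)\bigr)\,\gamma_y(dx)\,\gamma_y(d\tilde x)\,dy .
\end{equation}

We first build a nearby convex measure on which the diffusion inequality can be used. Define
\[
\hat V(y)=\inf\{u\in(0,\infty):\gamma_y(V\le u)\ge1-\eps\}\in(0,\infty],\qquad\hat\pi=\hat V^{-(k+\nu)} .
\]
By Pr\'ekopa's theorem, $(y,u)\mapsto\gamma_y(V\le u)$ is log-concave. Its superlevel set at height $1-\eps$ is the epigraph of $\hat V$, so $\hat V$ is convex.

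By construction, $\gamma_y(\pi\ge\hat\pi(y))\ge1-\eps$ and $\gamma_y(\pi\le\hat\pi(y))\ge\eps$. Hence
\[
\eps\,|\hat\pi(y)-\pi(y)|\le\EE|\pi(y+\xi)-\pi(y)| .
\]
Integrating gives $\norm{\hat\pi-\pi}_{L^1}\le p(I)/\eps\le\eps$. So the normalised density $\tilde\pi=\hat\pi/\int\hat\pi$ satisfies (A1), with $\tilde\pi\le2\hat\pi$ and $\norm{\tilde\pi-\pi}_{\TV}\le\eps$.

Take $Q_y$ and $F$ from Lemma \ref{lem:rank} with $\vartheta=1-\eps$. Then $Q_y\le2\gamma_y$, and $Q_y$ is concentrated on $\{\pi\ge\hat\pi(y)\}$. By \eqref{eq:half},
\begin{equation}\label{eq:localvar}
\int\Var_{Q_y}(f)\,\tilde\pi(y)\,dy\le8\,\Ee_\Lambda(f).
\end{equation}
Let $\mu=\int Q_y\,\tilde\pi(y)\,dy$. Its distance to $\tilde\pi*\gamma_0$ is at most $2\eps$. The latter is within $\eps$ of $\pi*\gamma_0$, which is within $p(I)/2$ of $\pi$. So $\norm{\mu-\pi}_{\TV}\le4\eps$, and
\[
\Var_\pi(f)\le\Var_\mu(f)+4\eps(\osc f)^2=\int\Var_{Q_y}(f)\,\tilde\pi(y)\,dy+\Var_{\tilde\pi}(F)+4\eps(\osc f)^2 .
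\]
Apply Theorem \ref{thm:bottle}(a) to $\tilde\pi$ and $F$. With Lemma \ref{lem:stable}, Lemma \ref{lem:rank}(c) and \eqref{eq:localvar}, it gives
\[
\Var_{\tilde\pi}(F)\le C\eps^{-5}R(\Lambda)\,\Ee_\Lambda(f)+\eps(\osc f)^2 .
\]
Combining the last three displays proves (a).

\emph{Part (b).} Take $f$ and $M$ from Theorem \ref{thm:bottle}(b) for the shape $\Lambda$. Fix $z$, and let $y=x+tz$ with $t\in[0,1]$. Choose the plus sign if $t\le1/2$ and the minus sign otherwise. Then $y$ and $y\pm z/2$ both lie on the segment from $x$ to $x+z$. Since $V$ is convex,
\[
\pi(x)\wedge\pi(x+z)\le\pi(y)\wedge\pi(y\pm z/2).
\]
Integrate $\grad f$ along the segment, then use H\"older's inequality and Proposition \ref{prop:summary}(a):
\begin{align*}
\int(f(x+z)-f(x))^2\,\bigl(\pi(x)\wedge\pi(x+z)\bigr)\,dx
&\le\int_0^1\!\!\int(z'\grad f(y))^2\,\bigl(\pi(y)\wedge\pi(y\pm z/2)\bigr)\,dy\,dt\\
&\le\norm{z'\grad f}^2_{L^q(\pi)}\,\alpha(z/2)^{1-2/q}\\
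&\le C\,z'Mz\,(1+\norm z_\pi)^{-a}.
\end{align*}
Averaging over $z$ gives $\Ee_Z(f)\le C\,\bar\Lambda_Z:M\le C\,\Lambda:M\le C/R(\Lambda)$. Lemma \ref{lem:mix}(a) completes the proof. \qed

\subsection{Proof of Theorem \ref{thm:mixture}}\label{sub:pfmix}
Conditioning on $\Omega$ shows that, for symmetric $H$,
\begin{equation}\label{eq:varquad}
\Var(X'HX)=2\,\EE\tr(H\Omega H\Omega)+\Var(H:\Omega).
\end{equation}
In particular $\tau_{\mathrm Q}\ge2k$ and $\Var(H:\Omega)\le\tau_{\mathrm Q}\norm H_{\mathrm{op}}^2$.

\begin{lemma}[Quadratic forms move slowly]\label{lem:quad}
Under (A2), for $f(x)=x'Hx$ with $H$ symmetric, and for any symmetric increment $Z$,
\begin{equation}\label{eq:quadform}
\Ee_Z(f)\le C\,\EE\bigl[|HZ|^2/|Z|^2;\ Z\ne0\bigr].
\end{equation}
\end{lemma}
\begin{proof}
Fix $z\ne0$. Since $\pi$ and $f$ are even, the map $x\mapsto-x-z$ preserves the integrand that defines $\Ee_Z$. It exchanges the two sides of the hyperplane $z'x=-|z|^2/2$. The integral is therefore at most
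\[
2\,\EE\bigl[(2z'HX+z'Hz)^2;\ z'X\le-|z|^2/2\bigr]\le C|Hz|^2(1+|z|^2)\,e^{-|z|^2/(16\kappa)},
\]
by Cauchy--Schwarz and the Gaussian tail bound. The right side is at most $C|Hz|^2/|z|^2$.
\end{proof}

\begin{lemma}[Quadratic forms are the only obstruction]\label{lem:mixupper}
Under (A2), if $\Lambda$ satisfies \eqref{eq:sdp} and $D=\Lambda/\tr\Lambda$, then $\trel(P_D)\le C\tr\Lambda$.
\end{lemma}
\begin{proof}
We first prove a Poincar\'e inequality. Let $F$ be bounded and smooth with bounded derivatives. Write $\EE_\Omega$ for expectation under $\Nn(0,\Omega)$, and put $H_\Omega=\EE_\Omega\grad^2F$. The gradient of $\Omega\mapsto\EE_\Omega F$ is $H_\Omega/2$. So Theorem \ref{thm:kls}, applied on the affine hull of the support of $\Omega$, and \eqref{eq:sdp} give
\[
\Var(\EE_\Omega F)\le C\,\EE\tr(H_\Omega\Lambda H_\Omega).
\]
By Gaussian integration by parts, $H_\Omega x$ is the orthogonal projection of $\grad F(x)$ onto linear functions in $L^2(\Nn(0,\Omega))$. Since $\Omega\succeq I$,
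\[
\tr(H_\Omega\Lambda H_\Omega)\le\EE_\Omega|\Lambda^{1/2}H_\Omega X|^2\le\EE_\Omega[\grad F'\Lambda\grad F].
\]
The Gaussian Poincar\'e inequality bounds $\Var(F\mid\Omega)$ by $\kappa\,\EE_\Omega[\grad F'\Lambda\grad F]$. Adding the two parts of the variance,
\begin{equation}\label{eq:mixPI}
\Var_\pi(F)\le C\,\Dd_\Lambda(F).
\end{equation}
By mollification, this extends to bounded $C^1$ functions with bounded gradient.

Next we transfer it to the chain. We have
\[
\grad^2\log\pi(x)=-\EE[\Omega^{-1}\mid X=x]+\Var(\Omega^{-1}x\mid X=x)\succeq-I .
\]
So $\pi(y+z)\ge e^{-2}\pi(y)$ whenever $z'\grad\log\pi(y)\ge0$ and $|z|^2\le4$. Since $\tr D=1$, this event has probability at least $1/4$ under $\Nn(0,D)$.

Apply Lemma \ref{lem:rank} with $\vartheta=1/4$ and $\eps=1/8$. Then $Q_y\le8\gamma_y$, and $Q_y$ is concentrated on proposals that are accepted with probability at least $e^{-2}$. For bounded $f$ and $F(y)=Q_yf$,
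\[
\norm{f-F}^2_{L^2(\pi)}+\int\Var_{Q_y}(f)\,\pi(y)\,dy=\iint(f(x)-f(y))^2\,Q_y(dx)\,\pi(y)\,dy\le16e^2\,\Ee_D(f).
\]
By Lemma \ref{lem:rank}(c), $\Dd_D(F)\le C\Ee_D(f)$. Using \eqref{eq:mixPI},
\[
\Var_\pi(f)\le2\norm{f-F}^2_{L^2(\pi)}+C\tr(\Lambda)\,\Dd_D(F)\le C\tr(\Lambda)\,\Ee_D(f).
\]
Bounded functions are dense in $L^2(\pi)$, so the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:mixture}]
(a) Lemma \ref{lem:quad} gives $\trel(P_Z)\ge c\,\tau_{\mathrm Q}$ for every $Z$. By Lemma \ref{lem:mixupper}, it remains to find a solution of \eqref{eq:sdp} with trace $O(\tau_{\mathrm Q})$.

We use the noncommutative little Grothendieck inequality \citep{pisier,haagerup}. It states that for any linear map $u$ from the complex $k\times k$ matrices, with the operator norm, to a Hilbert space, there are Hermitian $\rho_1,\rho_2\succeq0$ of trace one with
\[
\norm{u(B)}^2\le\norm u^2\bigl(\tr(\rho_1B^*B)+\tr(\rho_2BB^*)\bigr)\qquad\text{for all }B .
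\]
Take $u(B)=\tr(B(\Omega-\EE\Omega))\in L^2$. This depends only on the symmetrised real and imaginary parts of $B$, and each has operator norm at most $\norm B_{\mathrm{op}}$. So $\norm u^2\le2\tau_{\mathrm Q}$. Therefore $\Lambda=I+2\tau_{\mathrm Q}\operatorname{Re}(\rho_1+\rho_2)$ satisfies \eqref{eq:sdp}, and its trace is $k+4\tau_{\mathrm Q}\le5\tau_{\mathrm Q}$.

(b) Discard any $A_j$ that is zero, and put $K_{ij}=\Cov(\theta_i,\theta_j)$, $n_j=\tr A_j$ and $h_j=H:A_j$. Cauchy--Schwarz gives $h_i^2\le n_i\tr(HA_iH)$. Since $K_{ij}\ge0$, the AM--GM inequality gives
\[
\Var(H:\Omega)=\sum_{i,j}K_{ij}h_ih_j\le\sum_{i,j}K_{ij}\frac{n_j}{n_i}h_i^2\le\tr(H\Lambda_1H),
\]
where $\Lambda_1=\sum_{i,j}K_{ij}n_jA_i=\Cov(\Omega,\tr\Omega)\succeq0$. Conditioning on $\Omega$ shows that $\Cov(XX',|X|^2)=2\EE\Omega^2+\Lambda_1$. This matrix satisfies \eqref{eq:sdp}, and its trace is $\Var(|X|^2)\le\tau_{\mathrm Q}$. Both claims follow from Lemma \ref{lem:mixupper} and (a).

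(c) Let $\tr H^2=1$ and $\eta=\tau_{\mathrm Q}^{-1/4}$. Write $H=H_1+H_2$, where $H_1$ keeps the eigenvalues of absolute value at most $\eta$. The trace norm of $H_2$ is at most $1/\eta$, so
\[
\Var(H:\Omega)\le2\eta^2\tau_{\mathrm Q}+2\kappa^2/\eta^2\le C\sqrt{\tau_{\mathrm Q}} .
\]
Since $I\preceq\Gamma\preceq\kappa I$, the matrix $C\sqrt{\tau_{\mathrm Q}}\,\Gamma$ satisfies \eqref{eq:sdp}. Its trace is at most $Ck\sqrt{\tau_{\mathrm Q}}\le C\sqrt k\,\tau_{\mathrm Q}$.
\end{proof}

\section{Properties of Convex Measures}\label{sec:convex}
This section proves Proposition \ref{prop:summary}. The sublevel sets of $V$ are convex with finite volume, and the large ones have interior points, so they are bounded. The infimum of $V$ is positive. Otherwise, convexity would give $V(x)=O(|x-x_0|)$ on a truncated cone at some point $x_0$, and $\pi$ would not be integrable. So $V$ is at least a positive multiple of $1+|x|$, and $\Gamma$ and $v$ are finite.

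\subsection{Overlap of Translates}
\begin{proof}[Proof of Proposition \ref{prop:summary}(a)]
The function $t\mapsto\norm{\pi(\cdot+tz)-\pi}_{L^1}$ is continuous and subadditive. So the supremum that defines $\norm z_\pi$ is also the limit as $t\downarrow0$, and $\norm\cdot_\pi$ is a seminorm. It is finite because $\pi$ is unimodal on every line, which gives
\[
\norm z_\pi\le2|z|\int_{z^\perp}\sup_t\pi(y+tz)\,dy<\infty .
\]

For the lower bound, take $\Gamma=I$, $\EE X=0$ and $|z|=1$. By Chebyshev's inequality, the half-space $\{z'x\ge-2\}$ has probability at least $3/4$ for $X$ and at most $1/4$ for $X-4z$. So $\norm{4z}_\pi\ge1$.

The Borell--Brascamp--Lieb inequality \citep{borell,bl76} states that if $W(x,z)$ is positive and jointly convex, with $x\in\RR^k$, then $(\int W(x,z)^{-(k+\nu)}dx)^{-1/\nu}$ is convex in $z$. Taking $W=\max(V(x),V(x+z))$ shows that $t\mapsto\alpha(tz)^{-1/\nu}$ is convex. Also $\alpha(tz)=1-t\norm z_\pi/2+o(t)$ as $t\downarrow0$. Comparing with the tangent at $t=0$ gives $\alpha(z)^{-1/\nu}\ge1+\norm z_\pi/(2\nu)$.
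\end{proof}

\subsection{The Hidden Scale and the Varentropy}
\begin{proof}[Proof of Proposition \ref{prop:summary}(b)]
Let $J\sim\mathrm{Gamma}(k+\nu,1)$ be independent of $X$. Put $T=bJ/V(X)$, with the constant $b$ chosen so that $\EE T=1$. Move the origin to $\EE[TX]$ and put $Y=TX$, so that $\EE Y=0$. The density of $(Y,T)$ is proportional to
\[
t^{\nu-1}\exp\bigl(-tV(y/t)/b\bigr),\qquad t>0 .
\]
It is log-concave, because the perspective $tV(y/t)$ is jointly convex.

By Pr\'ekopa's theorem, $T$ has density $t^{\nu-1}h(t)$ with $h$ log-concave. By (L2) and Markov's inequality, $\PP(1\le T\le6)\ge1/5$. So $h(t_1)\ge c$ for some $t_1\in[1,6]$. If $t\le1/4$ and $h(t)\ge1$, then log-concavity between $t$ and $t_1$ gives $h\ge c\,h(t)^{1/2}$ on $[1/4,1/2]$. Since the density integrates to one, it follows that $h\le C$ on $(0,1/4]$. This proves $\PP(T\le t)\le Ct^\nu$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:summary}(c)]
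By (L1), $\norm T_{L^2}\le C$. By part (b), $\EE T^{-a}\le C$. For any vector $u$, H\"older's inequality and (L1) give
\[
u'\Gamma u\le\EE[(u'Y)^2T^{-2}]\le C\,\EE(u'Y)^2 .
\]
Conversely, let $m=\EE[u'X]$. The variable $W=u'Y-mT=T(u'X-m)$ is log-concave, so
\[
\norm W_{L^2}\le C\norm W_{L^1}\le C(u'\Gamma u)^{1/2}.
\]
As $|m|=|\EE W|$, we get $\norm{u'Y}_{L^2}\le\norm W_{L^2}+|m|\,\norm T_{L^2}\le C(u'\Gamma u)^{1/2}$. Hence $\Var(Y)\asymp\Gamma$.

Since $\log T=\log b+\log J+(k+\nu)^{-1}\log\pi(X)$, independence gives
\[
\Var(\log T)=\Var(\log J)+\frac{v}{(k+\nu)^2}\asymp\frac{k+v}{k^2}.
\]
It remains to compare $\Var(\log T)$ with $\Var(T)$. From $(\log t)^2\le(t-1)^2/t$ and (L1),
\[
\Var(\log T)\le\norm{T-1}_{L^4}^2\,\norm{T^{-1}}_{L^2}\le C\Var(T).
\]
If $\tilde T$ is an independent copy of $T$, then $|T-\tilde T|\le(T+\tilde T)\,|\log T-\log\tilde T|$. By (L1) and Cauchy--Schwarz, $\Var(T)\le C(\EE|T-\tilde T|)^2\le C\Var(\log T)$.
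\end{proof}

\appendix
\section{Additional Lemmas}\label{app}

\begin{lemma}[Mixing times and Dirichlet forms]\label{lem:mix}
Let $P^t$ be a $\pi$-reversible chain or semigroup with Dirichlet form $\Ee$.
\begin{enumerate}
\item If $\pi(f=0)\ge1/4$ and $\pi(f=1)\ge1/4$, then $\tmix\ge1/(64\,\Ee(f))$.
\item Suppose that $\Var_\pi(f)\le A\,\Ee(f)+2^{-9}(\osc f)^2$ for all bounded $f$ in the domain of $\Ee$. Then $\tmix\le5A$ in continuous time. In discrete time, $\tmix\le\lceil5A\rceil$ if $P$ is a positive operator on $L^2(\pi)$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the spectral theorem, $\EE(f(X_t)-f(X_0))^2\le2t\,\Ee(f)$ in stationarity. The law $\mu=\pi(\cdot\mid f=0)$ is at most $4\pi$, so $\mu P^t(f=1)\le8t\,\Ee(f)$. Mixing requires this probability to be at least $1/8$.

(b) Let $h=d\mu/d\pi\in[0,4]$ and $u_t=\Var_\pi(P^th)-1/32$. Then $u_0\le3$ and $u_t\le A\,\Ee(P^th)$. In continuous time, $\frac{d}{dt}u_t=-2\Ee(P^th)$. In discrete time, $P^2\preceq P$ gives $u_{t+1}\le u_t-\Ee(P^th)$. In both cases $u_t\le3e^{-t/A}$. So $\Var_\pi(P^th)\le1/16$ for $t\ge5A$, and the total variation distance is then at most $1/8$.
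\end{proof}

\begin{lemma}[Negative moments]\label{lem:neg}
Let $b>0$ and $m=\lceil2b\rceil$. If $Y$ is log-concave with covariance $S\succ0$ and $\tr S\ge2m\lmax(S)$, then $\EE|Y|^{-b}\le C_b(\tr S)^{-b/2}$.
\end{lemma}
\begin{proof}
We use the standard reduction to a random low-dimensional marginal. Let $\Xi$ be an independent $m\times k$ standard Gaussian matrix with rows $\xi_j'$. Then $\EE|\Xi Y|^{-b}=c_b\,\EE|Y|^{-b}$ with $c_b>0$. Given $\Xi$, the vector $\Xi Y$ is log-concave on $\RR^m$. By (L3) and $b<m$,
\[
\EE\bigl[|\Xi Y|^{-b}\bigm|\Xi\bigr]\le C_b\det(\Xi S\Xi')^{-b/(2m)}=C_b\prod_{j\le m}d_j^{-b/m},
\]
where $d_j$ is the distance from $S^{1/2}\xi_j$ to the span of the $S^{1/2}\xi_i$ with $i<j$.

Given the earlier rows, $d_j^2$ is a nonnegative combination of $\chi^2_1$ variables. Its weights sum to at least $\tr S-m\lmax(S)\ge\tr S/2$. Since $b/m\le1/2$, Jensen's inequality bounds the conditional mean of $d_j^{-b/m}$ by $C(\tr S)^{-b/(2m)}$. Multiply these $m$ bounds.
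\end{proof}

\begin{lemma}[Truncated Gaussian increments]\label{lem:trunc}
Let $\norm\cdot$ be any norm on $\RR^k$, let $Z$ be a nondegenerate centred Gaussian vector, and put $M_s=\EE[ZZ';\norm Z\le s]$ for $s>0$. Then, with a universal $C$,
\[
M_s\preceq\PP(\norm Z\le s)\Var(Z)\qquad\text{and}\qquad\EE\norm{M_s^{1/2}\xi}\le Cs .
\]
\end{lemma}
\begin{proof}
We may assume that $Z$ is standard and $s=1$. Put $\beta=\PP(\norm Z\le1)$. Conditioning $Z$ on a symmetric convex set leaves it centred and does not increase its covariance \citep{bl76}. This is the first claim.

Let $e$ be a Euclidean unit vector of largest norm $b=\norm e$. A norming functional at $e$ has Euclidean length at most $b$, so it equals $be$. Thus $b|e'z|\le\norm z$ for all $z$. Let $\Pi$ project orthogonally onto $e^\perp$, so that $\norm{\Pi z}\le2\norm z$. Since $zz'\preceq2(e'z)^2ee'+2\Pi zz'\Pi$,
\[
M_1\preceq2b^{-2}ee'+2\beta\,\Pi .
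\]
Let $m$ be the median of $\norm{\Pi Z}$. The mean of a Gaussian seminorm is at most a universal multiple of its median, so $\EE\norm{M_1^{1/2}\xi}\le\sqrt2+C\sqrt\beta\,m$. It suffices to show that $\beta m^2\le16$, and we may assume that $m>4$.

Let $e_1$ be a Euclidean unit vector in $e^\perp$ of largest norm $b_1\le b$. As before, $b_1|e_1'z|\le\norm{\Pi z}$. If $m^2\le8b_1^2$, then independence gives
\[
\beta\le\PP(|e'Z|\le1/b)\,\PP(|e_1'Z|\le2/b_1)\le2/b_1^2\le16/m^2 .
\]

Otherwise we use the theorem of \citet{lo}: a symmetric convex body $B$ with inradius $r$ and standard Gaussian measure $\gamma(B)\le1/2$ satisfies $\gamma(tB)\le(2t)^{r^2/4}\gamma(B)$ for $0\le t\le1/2$. Apply it in $e^\perp$ to $B=\{\norm z\le m\}$, for which $r=m/b_1>\sqrt8$. With $t=2/m$, it gives
\[
\beta\le\PP(\norm{\Pi Z}\le2)\le(4/m)^2 .\qedhere
\]
\end{proof}

\end{document}
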